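# Global Nyström–Newton Steps at First-Order Payload: Federated Optimization Without Heterogeneity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Newton-type methods usually pay for curvature in one of two ways. They invert local Hessian approximations, which requires similar clients, or they upload curvature, which takes one model-sized message per direction. We show that both costs can be avoided. Our method, CoSN, leaves each client's $d$ Hessian columns on the client and uploads a short random sketch of them. With this sketch, the server inverts the *aggregated* Nyström approximation in logarithmically many rounds.

Consider $m$ clients, $D$ parameters, a $\upsilon$-strongly convex objective with $M$-Lipschitz Hessian, and Nyström error $\rho$. From any initial distance $R$, and under arbitrary heterogeneity, CoSN reaches accuracy $\varepsilon$ in

$$\tilde O\Big(b+b^{3/7}(MR/\upsilon)^{2/7}+\sqrt{1+\rho/\upsilon}\,\log(2R/\varepsilon)\Big),\qquad b=1+\min\{d,\ md^2/D\},$$

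rounds of model-sized messages. For $md^2\le D$ the rank disappears from the bound. A second variant uses only the spectrum of the global Hessian and only sums of client messages. For quadratics whose loss Hessian has trace $\Lambda$, it takes $\tilde O(1+(\Lambda/\upsilon)^{2/5}D^{-1/5})$ rounds per digit of accuracy, which in high dimension is below the optimal gradient complexity $(\Lambda/\upsilon)^{1/3}$. Lower bounds for arbitrary protocols match the main bound up to logarithms when $md^2\le D$ and the dimensions are large. They also show that the threshold $md^2\approx D$ is sharp.

## 1 Introduction

The cost of federated training is commonly measured in rounds, each carrying one model-sized vector per client. First-order methods fit this budget, but their round count grows polynomially with the condition number.

Curvature can remove that dependence, and a few Hessian columns often hold most of it. FHaN (Anonymous, 2026) builds on this observation. Each client forms a Nyström approximation from $d$ columns, and the server averages the resulting Newton directions. The main result of that paper (its Theorems 5.5 and 5.6) is a local linear rate, conditional on a factor $P$ being below one. Besides the Nyström error, $P$ involves the condition number, the Hessian dissimilarity $\Gamma$ and a gradient dissimilarity constant.

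Existing methods replace this condition by one of two costs. Preconditioning with local data takes $\sqrt{\Gamma/\upsilon}$ rounds per digit of accuracy. Collecting curvature at the server removes $\Gamma$, but takes about $d$ rounds each time the curvature is refreshed. *Can the clients use their combined low-rank curvature without resembling one another and without ever transmitting it?*

We answer this with CoSN (Core-Sketched Newton). The Woodbury formula uses the columns in two ways: in matrix–vector products, which the clients can perform, and in a small core matrix. A constant-factor approximation of the core is enough to precondition it, and its size does not grow with $D$. Our contributions are as follows.

- **A global rate free of heterogeneity (Theorem 5.5).** We drop FHaN's similarity assumptions, its contraction condition and its condition on the initial point. The payload and the $O(dD)$ client memory are unchanged. The condition number enters only through logarithms.
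- **Fewer rounds than gradient queries allow (Corollary 5.6).** Handling $k$ large eigenvalues of the global Hessian costs about $1+k^2/D$ rounds, in place of $k$.
- **Lower bounds (Theorem 5.7).** For $md^2\le D$ and large dimensions, both remaining terms are necessary for all protocols with bounded word length. When $md^2$ exceeds $D$ polynomially, polynomially many rounds can be necessary even for quadratics with exactly low-rank local Hessians.

## 2 Related Work

**Federated optimizers under similarity.** DANE (Shamir et al., 2014) and GIANT (Wang et al., 2018) precondition with local data. Kovalev et al. (2022) attain $O(\sqrt{1+\Gamma/\upsilon}\log(1/\varepsilon))$ rounds. This matches the lower bound that Arjevani & Shamir (2015) prove under a span assumption. Sokolov et al. (2026) combine the server's Hessian with optimal inexact second-order acceleration, again under similarity.

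**Federated optimizers that upload curvature.** FedNL (Safaryan et al., 2022), SHED (Dal Fabbro et al., 2024), FedNS (Li et al., 2024) and FLECS (Agafonov et al., 2025) send compressed Hessians, eigenvectors or one-sided sketches. A recent method of this kind has a global rate (arXiv:2612.38597). All of them build an explicit curvature model at the server. CoSN does not.

**Centralized optimizers.** For quadratics, Liu et al. (2023) use $\tilde O(\min_k\{k+\sqrt{\lambda_k/\upsilon}\})$ gradients and prove matching lower bounds over Schatten classes. Doikov et al. (2024) study spectral preconditioning beyond quadratics. The exponent $2/7$ is that of Monteiro & Svaiter (2013), and it is optimal for full-Hessian oracles (Arjevani et al., 2019). Doikov et al. (2023) and Chen et al. (2025) study the reuse of Hessians across steps.

**Techniques we borrow.** Our linear solver uses sketch-and-precondition (Rokhlin & Tygert, 2008) on a dual system, as in Zhang et al. (2013). Its closest ancestor is the multi-level preconditioner of Dereziński et al. (2025), who invert a Nyström preconditioner with a second sketch to save arithmetic. Two-sided sketches of distributed matrices appear in Boutsidis et al. (2016). The outer loop is Monteiro–Svaiter acceleration, with a preset proximal parameter and amortized inner work as in Kovalev & Gasnikov (2022). The lower bounds combine the alternating chain of Arjevani & Shamir (2015), pointer chasing (Nisan & Wigderson, 1993) and robust linear independence in the spirit of Marsden et al. (2022). To our knowledge, the round bounds of Theorem 5.5 and Corollary 5.6 are new.

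## 3 Preliminaries

**Federated learning.** Client $j\in[m]$ holds a twice continuously differentiable loss $f_j:\mathbb R^D\to\mathbb R$ and a weight $p_j>0$, with $\sum_jp_j=1$. For $\lambda\ge0$ we minimize

$$F(w)=f(w)+\tfrac\lambda2\|w\|^2,\qquad f=\sum_jp_jf_j. \tag{1}$$

The minimizer is $w^*$. Norms are Euclidean or spectral, and $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue.

**Communication.** In one round the server sends at most $D$ numbers to each client, and each client returns at most $D$ numbers. All parties share a random string. A protocol is *aggregate-only* if all clients receive the same message and the server uses only the $p_j$-weighted sum of the replies. Upper bounds are in exact arithmetic.

## 4 Methodology

Algorithm 1 states the method, and the subsections define its subroutines. The constants $\upsilon,L,M,\rho,d,k$ are those of the assumptions in Section 5. Given $R\ge\|w^0-w^*\|$, we write

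$$\kappa=L/\upsilon,\qquad Q=MR/\upsilon .$$

There is a local variant (L) and a global variant (G), with

$$b=1+\min\{d,\ md^2/D\}\ \text{ for (L)},\qquad b=1+k^2/D\ \text{ for (G)}.$$

> **Algorithm 1: CoSN**
>
> **Input:** $w^0$, $R$, accuracy $\varepsilon$, failure probability $\delta$.
>
> **Parameters:** $I$ is the least integer $I\ge0$ with $2^{-I}Q\le1$. Set $N_i=\lceil(2^{-i}Q/b^2)^{2/7}\rceil$, $\gamma_i=N_i^2\upsilon$, $K=1+4\sum_{i<I}N_i$ and $\delta'=\delta/K$.
>
> 1. For $i=0,\dots,I-1$: starting from $w^i$, run $4N_i$ iterations of (4) with $\Phi=F$, $\theta=\gamma_i$ and step $\mathrm{Prox}(\cdot,\gamma_i)$. Call the last iterate $w^{i+1}$.
> 2. Run $\mathrm{Sketch}(w^I)$.
>
> **Output:** $\mathrm{Local}\big(w^I,\ 0,\ 49\upsilon+4\rho,\ \lceil\log_2(R/\varepsilon)\rceil\big)$.

### 4.1 Problem Formulation

Averaging local Newton directions does not minimize (1) in general. For scalar local objectives $\frac{h_j}2(w-c_j)^2$, its fixed point is $\sum_jp_jc_j$, whereas $w^*=\sum_jp_jh_jc_j/\sum_jp_jh_j$. We therefore aggregate before inverting. The task is to solve $(\hat H+\tau I)u=g$, where $\hat H$ approximates the global Hessian at an *anchor* point $z$ and is known to no single party.

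### 4.2 Hessian Columns with a Sketched Core

$\mathrm{Sketch}(z)$ first defines a matrix $Z\in\mathbb R^{D\times n}$, which stays distributed.

**Variant (L).** Client $j$ computes $Z_j\in\mathbb R^{D\times d}$ with $Z_jZ_j^\top\approx\nabla^2f_j(z)$. For a Nyström approximation with columns $H_{Dd}$ and principal block $H_{dd}$, this is $Z_j=H_{Dd}(H_{dd}^\dagger)^{1/2}$. Set

$$Z=[\sqrt{p_1}Z_1,\dots,\sqrt{p_m}Z_m],\qquad n=md,\qquad \hat H=ZZ^\top+\lambda I.$$

**Variant (G).** Let $n=\lceil C_0(k+\log(4/\delta'))\rceil$ for a large absolute constant $C_0$. Draw $S\in\mathbb R^{D\times n}$ with independent $\mathcal N(0,1/n)$ entries. If $n\ge D$, use $n=D$ and $S=I$ instead. Set

$$Z=\sum_jp_j\nabla^2f_j(z)S,\qquad \hat H=\nabla^2F(z).$$

In both variants, a product $Zc$ or $Z^\top u$ takes one round.

Next let $s=\lceil72(n+2\log(4/\delta'))\rceil$. Draw a fresh $\Pi\in\mathbb R^{s\times D}$ with independent $\mathcal N(0,1/s)$ entries, or use $\Pi=I$ if $s\ge D$. Client $j$ uploads $\Pi Z_j$ in (L) and $\Pi\nabla^2f_j(z)S$ in (G), in pieces of $D$ numbers. The server then holds $\Pi Z$.

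### 4.3 Inverse Hessian with an Iterated Woodbury Identity

For $\sigma>0$, the Woodbury identity reads

$$(ZZ^\top+\sigma I)^{-1}g=(g-Zc^*)/\sigma,\qquad c^*=(Z^\top Z+\sigma I)^{-1}Z^\top g .$$

The server knows only the sketched core $G=(\Pi Z)^\top\Pi Z+\sigma I$, and uses it as a preconditioner:

$$c_0=0,\qquad c_{i+1}=c_i+G^{-1}\big(Z^\top(g-Zc_i)-\sigma c_i\big). \tag{2}$$

$\mathrm{Ridge}(g,\sigma)$ returns $(g-Zc_i)/\sigma$ at $i=\lceil\log_2(144\kappa^2)\rceil$. Each iteration takes two rounds.

In (L), we define $\mathrm{Solve}(g,\tau)=\mathrm{Ridge}(g,\lambda+\tau)$.

In (G), $ZZ^\top$ approximates the *square* of the loss Hessian, so we precondition the normal equations. With $A=\hat H+\tau I$, let

$$u_0=0,\qquad u_{i+1}=u_i+\tfrac37\,\mathrm{Ridge}\big(A(g-Au_i),\ (\lambda+\tau)^2\big). \tag{3}$$

$\mathrm{Solve}(g,\tau)$ returns $u_i$ at $i=\lceil\log_{4/3}(48\kappa)\rceil$.

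### 4.4 Two-Level Acceleration

Both levels use the same scheme. Given a function $\Phi$, a parameter $\theta>0$ and $x_0=v_0$, it iterates

$$y_t=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}v_{t-1},\qquad x_t=\mathrm{step}(y_t),\qquad v_t=v_{t-1}-\tfrac t{2\theta}\nabla\Phi(x_t). \tag{4}$$

A step $y\mapsto x$ is *admissible* if

$$\|\nabla\Phi(x)+\theta(x-y)\|\le\tfrac\theta2\|x-y\|. \tag{5}$$

**Inner level.** $\mathrm{Local}(z,\gamma,\theta,h)$ uses only the sketch taken at $z$. It applies (4) to $\Phi=F+\frac\gamma2\|\cdot-z\|^2$ with

$$\mathrm{step}(y)=y-\mathrm{Solve}(\nabla\Phi(y),\gamma+\theta).$$

It makes $h$ runs of $\lceil4\sqrt{\theta/(\upsilon+\gamma)}\rceil$ iterations each. The first run starts at $z$, and each later run starts at the last iterate $x_t$ of the previous one.

**Outer level.** $\mathrm{Prox}(y,\gamma)$ runs $\mathrm{Sketch}(y)$ once and sets $\theta_0=\gamma+\upsilon+4\rho$. For $\theta=\theta_0,4\theta_0,16\theta_0,\dots$ it computes $x=\mathrm{Local}(y,\gamma,\theta,\lceil\log_2(8\kappa)\rceil)$. It returns the first $x$ with $\|\nabla F(x)+\gamma(x-y)\|\le\frac\gamma2\|x-y\|$.

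## 5 Convergence Analysis

We first state the assumptions and the guarantee for one anchor (Lemma 5.4). The global rate, the lower bounds and a comparison with earlier work follow.

**Assumption 5.1 (Strong convexity).** $\nabla^2F(w)\succeq\upsilon I$ for all $w$, where $\upsilon>0$.

**Assumption 5.2 (Smoothness).** $\nabla F$ is $L$-Lipschitz and $\nabla^2F$ is $M$-Lipschitz.

**Assumption 5.3 (Low-rank curvature).** One of the following holds at every $w$.

- **(L)** The client factors $Z_j\in\mathbb R^{D\times d}$, with $1\le d\le D$, satisfy
$$\Big\|\sum_jp_j\big(\nabla^2f_j(w)-Z_jZ_j^\top\big)\Big\|\le\rho .$$
- **(G)** $H=\nabla^2f(w)$ is positive semidefinite and, for given $\rho>0$ and $k\ge1$,
$$\sum_i\frac{\lambda_i(H)^2}{\lambda_i(H)^2+\rho^2}\le k .$$

The first two assumptions are those of FHaN. Condition (L) follows, with $\rho=\rho_{Ny}$, from the per-client Nyström error bound used in FHaN's analysis, however the columns are chosen. For convex losses, truncated eigendecompositions give $\rho=\max_j\sup_w\lambda_{d+1}(\nabla^2f_j(w))$. If the factors are random, their failure probability at the $K$ anchors is added to $\delta$. No assumption compares one client with another.

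**Lemma 5.4 (Newton systems from one sketch).** *Under Assumptions 5.1–5.3, $\mathrm{Sketch}(z)$ takes $O(b\log^2(4/\delta'))$ rounds, and $\hat H\succeq0$ satisfies $\|\hat H-\nabla^2F(z)\|\le\rho$. With probability at least $1-\delta'$, simultaneously for all $g$ and all $\tau\ge\rho+\upsilon$, the vector $u=\mathrm{Solve}(g,\tau)$ satisfies*

$$\|(\hat H+\tau I)u-g\|\le\tfrac\tau8\|u\|. \tag{6}$$

*A call to Solve takes $O(\log2\kappa)$ rounds in (L) and $O(\log^22\kappa)$ rounds in (G).*

The proof is in Appendix A.1.

### 5.1 Convergence Analysis for CoSN

In our upper bounds, $\tilde O$ hides only fixed powers of $\log(2\kappa)$, $\log(2+Q)$ and $\log(2/\delta)$.

**Theorem 5.5 (Global convergence of CoSN).** *Let Assumptions 5.1–5.3 hold. Let $w^0$ be arbitrary, $R\ge\|w^0-w^*\|$, $0<\varepsilon\le R$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat w$ with $\|\hat w-w^*\|\le\varepsilon$ after*

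$$\tilde O\Big(b+b^{3/7}Q^{2/7}+\sqrt{1+\rho/\upsilon}\;\log\frac{2R}\varepsilon\Big) \tag{7}$$

*rounds. It uses $K=O(1+Q^{2/7})$ anchors, independently of $\varepsilon$. Variant (G) is aggregate-only.*

The proof is in Appendix B. If $md^2\le D$ in (L), or $k^2\le D$ in (G), then $b\le2$ and (7) becomes

$$\tilde O\big(Q^{2/7}+\sqrt{1+\rho/\upsilon}\,\log(2R/\varepsilon)\big). \tag{8}$$

The first term is the iteration count of an optimal centralized method with full Hessians. The second is the cost of the low-rank approximation.

**Corollary 5.6 (Spectral decay).** *Let Assumptions 5.1 and 5.2 hold, let $f$ be convex, and let $0<q\le2$. Suppose that $\sum_i\lambda_i(\nabla^2f(w))^q\le\Lambda^q$ for all $w$, where $\Lambda>0$. Put*

$$b_q=\max\Big\{1,\ (\Lambda/\upsilon)^{\frac{2q}{4q+1}}D^{-\frac1{4q+1}}\Big\}.$$

*Then the guarantee of Theorem 5.5 is attained in $\tilde O(b_q\log(2R/\varepsilon)+b_q^{3/7}Q^{2/7})$ aggregate-only rounds.*

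*Proof.* Take $k=\sqrt{Db_q}$ and $\rho=\Lambda k^{-1/q}$. Since $x^2/(x^2+\rho^2)\le(x/\rho)^q$ for $x\ge0$, condition (G) holds. Moreover $b=1+b_q$ and $\rho/\upsilon\le b_q^2$. ∎

### 5.2 Lower Bounds

A lower bound for arbitrary protocols needs a finite word length, since one real number could otherwise encode a whole dataset. We let each uploaded number carry $\beta$ bits. Local computation and the downlink are unrestricted, and the server produces the output.

**Theorem 5.7.** *There is an absolute constant $C$ with the following property. Let $m,J\ge2$, $1\le d\le D$, $p_j=1/m$ and $\ell=\log(mD\beta)$. In each case below there is a family of instances satisfying Assumptions 5.1, 5.2 and 5.3(L), with convex $f_j$, $\lambda=\upsilon=1$, $w^0=0$, $R=\sqrt{2J}$ and $L\le CJ^2\ell$. No randomized protocol with fewer than $J$ rounds achieves $\|\hat w-w^*\|\le1/8$ with probability at least $1/2$ on every instance of the family.*

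- *(a) If $d\ge CJ^3\ell$, the family has $\rho=0$ and $Q\le CJ^{7/2}\ell^2$.*
- *(b) If $D\ge CJ^5m\beta$, the family has $M=0$ and $\rho=256J^2$.*
- *(c) If $md\le D$ and $md^2\ge CJ^5\beta D$, the family has $M=\rho=0$.*

The proof is in Appendix C. We compare this theorem with (7) under the usual convention that a number is a word of polylogarithmic length; we do not analyze rounding in CoSN.

Parts (a) and (b) show that both $Q^{2/7}$ and $\sqrt{\rho/\upsilon}$ are necessary in (8), up to logarithms, once $d$ and $D$ are large enough. Part (c) gives a lower bound of order $(md^2/(\beta D))^{1/5}$, so (8) cannot extend polynomially beyond $md^2=D$. With $m=2$, the same instances show this for the threshold $k^2=D$ in (G). The exponent $1/5$ does not match the exponent $1$ of $b$ in (7).

### 5.3 Theoretical Comparisons

**Table 1.** Rounds with $D$ numbers per client, omitting all logarithms.

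| Method | Scope | Rounds |
|---|---|---|
| FHaN | local, similar clients, needs $P<1$ | $1/(1-P)$ |
| Accelerated gradient descent | global | $\sqrt\kappa$ |
| Kovalev et al. (2022) | global, similar clients | $\sqrt{1+\Gamma/\upsilon}$ |
| Liu et al. (2023) | quadratics | $k+\sqrt{\lambda_k/\upsilon}$ |
| Uploading the factors $Z_j$ | quadratics | $d+\sqrt{\rho/\upsilon}$ |
| Monteiro–Svaiter, uploading Hessians | global | $D(1+Q^{2/7})$ |
| **CoSN** | global | $b+b^{3/7}Q^{2/7}+\sqrt{\rho/\upsilon}$ |

**Comparison with FHaN.** FHaN's contraction factor satisfies $P\ge(1-\eta)L/\upsilon+\eta\epsilon_BL/\lambda$, where $\eta$ is the step size and $\epsilon_B>1$. Its proof uses $0<\eta\le1$ and convex losses, so $L\ge\max\{\upsilon,\lambda\}$. Hence $P>1$ throughout that range, and the contraction condition as stated is never met. Its gradient dissimilarity assumption, applied at $w^*$, also forces all clients to share the minimizer. Theorem 5.5 needs neither condition. Section 4.1 explains why this requires a different update.

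**Comparison with the other bounds.** Take $m=O(1)$, $d\approx\sqrt D$, $\rho\le\upsilon$, $Q\le1$ and $\Gamma\approx L\approx D\upsilon$. In the worst case over this class, the five middle rows of Table 1 each give at least order $\sqrt D$ rounds. The bound for CoSN is polylogarithmic.

For the quadratics in Corollary 5.6, the optimal dimension-free gradient complexity is $T_q=(\Lambda/\upsilon)^{q/(2q+1)}$ (Liu et al., 2023). Our bound equals

$$b_q=\max\{1,\ T_q\,(T_q/D)^{1/(4q+1)}\},$$

which is smaller whenever $D>T_q>1$. The gradient lower bound does not apply to CoSN, because one sketch message depends on many Hessian–vector products.

**Local costs.** The saving is in rounds. At each anchor, a client builds its factor in (L), or computes $n$ Hessian–vector products in (G), and multiplies the result by $\Pi$. In (L) it stores $O(dD)$ numbers. The server stores $\Pi Z$ and solves $n\times n$ systems.

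## 6 Conclusion

Clients can apply the inverse of their combined low-rank Hessian approximation without uploading it. This gives a global, accelerated rate at first-order payload with no heterogeneity assumption. For $md^2\le D$ and large dimensions, the rate matches our lower bounds up to logarithms. The optimal dependence on $b$ above that threshold remains open. Our results are theoretical, and we have not evaluated CoSN experimentally.

## A Auxiliary Lemmas

We use three published probability bounds.

**(F1)** (Davidson & Szarek, 2001.) Let $n\le s$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $s\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt s$.

**(F2)** (Koltchinskii & Lounici, 2017.) Let $\hat\Sigma$ be the empirical second-moment matrix of $n$ independent $\mathcal N(0,\Sigma)$ vectors, and let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. There is an absolute constant $C_1$ such that, for $t\ge1$, with probability at least $1-e^{-t}$,

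$$\|\hat\Sigma-\Sigma\|\le C_1\|\Sigma\|\max\{\sqrt{r/n},\ r/n,\ \sqrt{t/n},\ t/n\}.$$

**(F3)** (Dasgupta & Gupta, 2003.) Let $r<n$ and $t>1$. The projection of a uniform unit vector in $\mathbb R^n$ onto a fixed $r$-dimensional subspace has squared norm at least $tr/n$ with probability at most $\exp(\frac r2(1-t+\log t))$.

### A.1 Proof of Lemma 5.4

*Proof.* A client uploads $\min\{s,D\}\,d$ numbers in (L) and at most $sn$ numbers in (G). This gives the cost of Sketch. The cost of Solve and the stated properties of $\hat H$ follow from the definitions. It remains to prove (6).

Put $A=\hat H+\tau I$. Since $\tau\ge\rho+\upsilon$, we have $\|A\|\le L+\rho+\tau\le3\kappa\tau$. It suffices to show

$$\|Au-g\|\le\|g\|/(48\kappa). \tag{9}$$

Indeed, (9) gives $\|g\|\le2\|Au\|\le6\kappa\tau\|u\|$, and substituting this into (9) yields (6).

*Step 1: accuracy of Ridge.* The matrix $\Pi$ is independent of $Z$. Apply (F1) to its restriction to the range of $Z$, with $t^2=2\log(4/\delta')$. We have $(\sqrt n+t)^2\le s/36$. So, with probability at least $1-\delta'/2$,

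$$\tfrac56\|Zc\|\le\|\Pi Zc\|\le\tfrac76\|Zc\|\qquad\text{for all }c.$$

This is trivially true if $\Pi=I$.

Let $G_0=Z^\top Z+\sigma I$. On this event, $\frac{25}{36}G_0\preceq G\preceq\frac{49}{36}G_0$ for every $\sigma>0$. Hence $\|I-G_0^{1/2}G^{-1}G_0^{1/2}\|\le\frac12$. By (2),

$$G_0^{1/2}(c_{i+1}-c^*)=(I-G_0^{1/2}G^{-1}G_0^{1/2})\,G_0^{1/2}(c_i-c^*).$$

Also $\|G_0^{1/2}c^*\|=\|G_0^{-1/2}Z^\top g\|\le\|g\|$. Therefore $\|Z(c_i-c^*)\|\le\|G_0^{1/2}(c_i-c^*)\|\le2^{-i}\|g\|$, which gives

$$\|\mathrm{Ridge}(g,\sigma)-(ZZ^\top+\sigma I)^{-1}g\|\le\frac{\|g\|}{144\kappa^2\sigma}. \tag{10}$$

*Step 2: variant (L).* Here $A=ZZ^\top+\sigma I$ with $\sigma=\lambda+\tau\ge\tau$. Multiplying (10) by $\|A\|\le3\kappa\tau$ gives (9).

*Step 3: variant (G).* Let $H=\nabla^2f(z)$ and $W=H(H^2+\rho^2I)^{-1/2}$. Then $\|W\|\le1$ and $\operatorname{tr}W^2\le k$. Apply (F2) with $\Sigma=W^2$ and $t=\log(4/\delta')$. For $C_0$ large enough,

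$$\|W(SS^\top-I)W\|\le\tfrac12$$

with probability at least $1-\delta'/2$. This is trivially true if $S=I$ or $H=0$.

Put $a=\lambda+\tau\ge\rho$, so that $A=H+aI$. Since $Z=HS$, the last display gives

$$-\tfrac12(H^2+a^2I)\preceq ZZ^\top-H^2\preceq\tfrac12(H^2+a^2I).$$

Since $H\succeq0$, we also have $H^2+a^2I\preceq A^2\preceq2(H^2+a^2I)$. Thus $Y=ZZ^\top+a^2I$ satisfies $\frac14A^2\preceq Y\preceq\frac32A^2$. The spectrum of $AY^{-1}A$ therefore lies in $[\frac23,4]$, and $\|I-\frac37AY^{-1}A\|\le\frac57$.

Let $e_i=g-Au_i$. By (3) and (10),

$$\|e_{i+1}\|\le\Big(\frac57+\frac37\cdot\frac{\|A\|^2}{144\kappa^2a^2}\Big)\|e_i\|\le\Big(\frac57+\frac3{112}\Big)\|e_i\|\le\frac34\|e_i\|.$$

The prescribed number of iterations gives (9). ∎

We call a sketch *successful* if (6) holds for all $g$ and all $\tau\ge\rho+\upsilon$.

### A.2 The Accelerated Scheme

The next lemma is the estimate of Monteiro & Svaiter (2013) for a constant parameter. We include its proof.

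**Lemma A.1.** *Let $\Phi$ be differentiable and $\mu$-strongly convex with minimizer $x^*$, and let $\|x_0-x^*\|\le r$. If the first $N$ steps of (4) are admissible, then:*

1. *$\sum_{t\le N}t(t+1)\|x_t-y_t\|^2\le6r^2$;*
2. *$\|y_{N+1}-x^*\|\le4r$;*
3. *$\|x_N-x^*\|\le r/2$, provided $N\ge4\sqrt{\theta/\mu}$.*

*Proof.* Let $a_t=t/2$ and $A_t=t(t+1)/4$. Then $A_t=A_{t-1}+a_t$, $a_t^2\le A_t$ and $A_ty_t=A_{t-1}x_{t-1}+a_tv_{t-1}$. Write $g_t=\nabla\Phi(x_t)/\theta$ and $s_t=y_t-x_t$, and define

$$E_t=\tfrac{A_t}\theta\big(\Phi(x_t)-\Phi(x^*)\big)+\tfrac12\|v_t-x^*\|^2.$$

By convexity, from step $t-1$ to step $t$ the first term increases by at most

$$\langle g_t,\ A_tx_t-A_{t-1}x_{t-1}-a_tx^*\rangle=-A_t\langle g_t,s_t\rangle+a_t\langle g_t,v_{t-1}-x^*\rangle .$$

The second term increases by $-a_t\langle g_t,v_{t-1}-x^*\rangle+\frac12a_t^2\|g_t\|^2$. Admissibility means $\|g_t-s_t\|\le\frac12\|s_t\|$, so

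$$E_t-E_{t-1}\le\tfrac{A_t}2\big(\|g_t-s_t\|^2-\|s_t\|^2\big)\le-\tfrac38A_t\|s_t\|^2 .$$

Summing, and using $E_0\le r^2/2$ and $E_N\ge0$, proves claim 1. It also shows $\|v_t-x^*\|\le r$ for $t\le N$.

By claim 1 and Cauchy–Schwarz, $\sum_{t\le N}\|s_t\|\le\sqrt6\,r$. Each $y_{t+1}$ is a convex combination of $x_t$ and $v_t$. By induction, both $x_t$ and $y_{t+1}$ lie within $r+\sum_{i\le t}\|s_i\|\le4r$ of $x^*$. This proves claim 2.

Finally, $\frac\mu2\|x_N-x^*\|^2\le\theta r^2/(2A_N)\le2\theta r^2/N^2$, which gives claim 3. ∎

### A.3 Progress with One Anchor

**Lemma A.2.** *Suppose that the sketch at $z$ is successful. Let $\gamma\ge0$, let $x^*$ minimize $\Phi=F+\frac\gamma2\|\cdot-z\|^2$, and put $r=\|z-x^*\|$. If*

$$\theta\ge\gamma+\upsilon+4\rho+48Mr,$$

*then $\mathrm{Local}(z,\gamma,\theta,h)$ returns a point within $2^{-h}r$ of $x^*$.*

*Proof.* We show that the step from any $y$ with $\|y-x^*\|\le4r$ is admissible. The lemma then follows from claims 2 and 3 of Lemma A.1, by induction over iterations and runs.

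Let $\tilde H=\hat H+\gamma I\succeq0$. Every point $x$ in the ball of radius $11r$ around $x^*$ is within $12r$ of $z$. On this ball,

$$\|\nabla^2\Phi(x)-\tilde H\|\le\rho+12Mr\le\theta/4. \tag{11}$$

Let $u=\mathrm{Solve}(\nabla\Phi(y),\gamma+\theta)$. By (6) and $\gamma\le\theta$,

$$(\tilde H+\theta I)u=\nabla\Phi(y)+e,\qquad\|e\|\le\tfrac\theta4\|u\|.$$

Integrating (11) from $x^*$ to $y$ gives $\nabla\Phi(y)=(\tilde H+E)(y-x^*)$ with $\|E\|\le\theta/4$. Hence $\|u\|\le\frac54\|y-x^*\|+\frac14\|u\|$, so $\|u\|\le7r$.

The segment from $y$ to $x=y-u$ therefore lies in the ball. Integrating (11) along it gives $\nabla\Phi(x)=\nabla\Phi(y)-(\tilde H+E')u$ with $\|E'\|\le\theta/4$. Thus

$$\|\nabla\Phi(x)+\theta(x-y)\|=\|e+E'u\|\le\tfrac\theta2\|u\|,$$

which is (5). ∎

**Lemma A.3.** *Let $\gamma\ge\upsilon$, and suppose that the sketch at $y$ is successful. Then $\mathrm{Prox}(y,\gamma)$ terminates. If it returns $x$, its number of calls to Solve is*

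$$O\Big(\log(2\kappa)\big(1+\sqrt{\rho/\gamma}+\sqrt{M\|x-y\|/\gamma}\,\big)\Big).$$

*Proof.* Let $x^*$ minimize $\Phi=F+\frac\gamma2\|\cdot-y\|^2$, and put $r=\|y-x^*\|$. Once $\theta\ge\theta_0+48Mr$, Lemma A.2 gives $\|x-x^*\|\le r/(8\kappa)$. Since $L+\gamma\le2\kappa\gamma$, we then have $\|\nabla\Phi(x)\|\le\gamma r/4$, while $\|x-y\|\ge7r/8$. So the test is passed.

A trial makes $O(\log(2\kappa)\sqrt{\theta/\gamma})$ calls. These counts grow geometrically, and the last trial has $\theta\le4(\theta_0+48Mr)$.

It remains to bound $r$. Any accepted $x$ satisfies $\|x-x^*\|\le\|\nabla\Phi(x)\|/\gamma\le\frac12\|x-y\|$. Hence $r\le\frac32\|x-y\|$. ∎

## B Proof of Theorem 5.5

*Proof.* There are at most $K$ sketches, each drawn with fresh randomness. By Lemma 5.4 and a union bound, all are successful with probability at least $1-\delta$. We work on this event. Put $R_i=2^{-i}R$ and $Q_i=2^{-i}Q$.

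*Accuracy.* By its stopping rule, $\mathrm{Prox}(\cdot,\gamma_i)$ is an admissible step for $\Phi=F$ and $\theta=\gamma_i$. Phase $i$ has $4N_i=4\sqrt{\gamma_i/\upsilon}$ iterations. Lemma A.1 and induction therefore give $\|w^i-w^*\|\le R_i$ for all $i\le I$.

In particular, $M\|w^I-w^*\|\le\upsilon$. Lemma A.2 then applies with $\gamma=0$ and $\theta=49\upsilon+4\rho$. The output is within $\varepsilon$ of $w^*$.

*Calls to Solve in phase $i$.* By Hölder's inequality and claim 1 of Lemma A.1,

$$\sum_{t\le4N_i}\|x_t-y_t\|^{1/2}\le\Big(\sum_{t\le4N_i}t^2\|x_t-y_t\|^2\Big)^{1/4}\Big(\sum_{t\le4N_i}t^{-2/3}\Big)^{3/4}=O\big(R_i^{1/2}N_i^{1/4}\big).$$

Now sum Lemma A.3 over the phase, with $\gamma_i=N_i^2\upsilon$. The number of calls is

$$O\Big(\log(2\kappa)\big(N_i+\sqrt{\rho/\upsilon}+Q_i^{1/2}N_i^{-3/4}\big)\Big). \tag{12}$$

The choice $N_i=\lceil(Q_i/b^2)^{2/7}\rceil$ gives

$$Q_i^{1/2}N_i^{-3/4}\le b^{3/7}Q_i^{2/7},\qquad N_i\le bN_i\le b+b^{3/7}Q_i^{2/7}. \tag{13}$$

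*Total cost.* We have $I=O(\log(2+Q))$ and $\sum_iQ_i^{2/7}=O(Q^{2/7})$. Hence $K=O(1+Q^{2/7})$, and (13) gives $bK=\tilde O(b+b^{3/7}Q^{2/7})$. By Lemma 5.4, all sketches together take $\tilde O(b+b^{3/7}Q^{2/7})$ rounds.

By (12) and (13), the $I$ phases make $\tilde O(b+\sqrt{\rho/\upsilon}+b^{3/7}Q^{2/7})$ calls to Solve. The final call to Local makes $O(\sqrt{1+\rho/\upsilon}\log(2R/\varepsilon))$ more. Each call takes $O(\log^22\kappa)$ rounds, including the $O(1)$ gradient aggregations that accompany it. Adding these costs gives (7).

In (G), the server uses only weighted sums of gradients, of Hessian–vector products and of the matrices $\Pi\nabla^2f_j(z)S$. So this variant is aggregate-only. ∎

## C Proof of Theorem 5.7

Apart from the parameters of the theorem, the symbols in this appendix are local to it.

### C.1 Chains of Hidden Maps

Let $U_1,\dots,U_J$ be independent random maps from a set $\mathcal X$ to itself. Fix $\xi_0\in\mathcal X$ and put $\xi_t=U_t\xi_{t-1}$. One party knows the maps with odd index, and another knows those with even index. They run a deterministic protocol with $J-1$ rounds of simultaneous fixed-length messages, using at most $\mathsf B$ bits in total.

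**Lemma C.1.** *Let $\mathcal W_1,\dots,\mathcal W_J$ be families of subsets of $\mathcal X$, let $r\ge1$ be an integer, and let $p\in(0,1)$. Assume:*

1. *$\Pr[\xi_1\in W]\le p$ for every $W\in\mathcal W_1$.*
2. *For each $t<J$, each $1\le i\le r$ and all $z_1,\dots,z_{i-1}\in\mathcal X$, there is a set $W_t(z_1,\dots,z_{i-1})\in\mathcal W_t$ such that, for every $z$ outside it and every $W'\in\mathcal W_{t+1}$,*
$$\Pr[\,U_{t+1}z\in W'\mid U_{t+1}z_1,\dots,U_{t+1}z_{i-1}\,]\le p .$$

*Then every $W\in\mathcal W_J$ determined by the transcript satisfies*

$$\Pr[\xi_J\in W]\le J\big(\sqrt p+2^{\mathsf B}p^{r/2}\big).$$

*Proof.* Let $V_t$ consist of $U_1,\dots,U_{t-1}$ and the messages of the first $t-1$ rounds. The inputs that produce a given transcript form a product set. Hence the two parties' inputs are independent conditionally on $V_t$. Define

$$e_t=\sup_{W\in\mathcal W_t}\Pr[\xi_t\in W\mid V_t].$$

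In both applications below, this supremum can be taken over a countable subfamily, so measurable near-maximizers exist. We have $e_1\le p$, and it suffices to prove

$$\mathbb E\,e_{t+1}\le\mathbb E\,e_t+\sqrt p+2^{\mathsf B}p^{r/2}. \tag{14}$$

Write $V_{t+1}=(V_t,\zeta,\omega)$. Here $\zeta$ consists of $U_t$ and its owner's message in round $t$, and $\omega$ is the other party's message in that round. Let $W'(V_t,\zeta,\omega)\in\mathcal W_{t+1}$ be any measurable choice.

Fix a value $v$ of $V_t$ and a string $\omega$. Let $\nu$ be the law of $\zeta$ given $v$, and write $\xi_t=\xi(\zeta)$. For a map $U$, put

$$\phi_{v,\omega}(U)=\nu\{\zeta:\ U\xi(\zeta)\in W'(v,\zeta,\omega)\}.$$

Call $U$ *bad* for $(v,\omega)$ if $\phi_{v,\omega}(U)>e_t(v)+\sqrt p$.

To bound the measure of the bad maps, draw $U$ from the unconditional law of $U_{t+1}$. Independently, draw $\zeta_1,\dots,\zeta_r$ i.i.d. from $\nu$, and set $z_i=\xi(\zeta_i)$. Consider the event that, for all $i\le r$,

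$$z_i\notin W_t(z_1,\dots,z_{i-1})\quad\text{and}\quad Uz_i\in W'(v,\zeta_i,\omega).$$

Given all the $\zeta_i$, this event has probability at most $p^r$, by hypothesis 2. Given a bad $U$, each successive $\zeta_i$ meets both requirements with probability at least $\phi_{v,\omega}(U)-e_t(v)>\sqrt p$. So the event then has probability at least $p^{r/2}$. It follows that the bad maps have measure at most $p^{r/2}$.

For fixed $U_1,\dots,U_{t-1}$ there are at most $2^{\mathsf B}$ pairs $(v,\omega)$, and $U_{t+1}$ is independent of these maps. Thus $U_{t+1}$ is bad for the realized pair with probability at most $2^{\mathsf B}p^{r/2}$.

Finally, $\zeta$ is independent of $(\omega,U_{t+1})$ given $V_t$. Therefore

$$\Pr[\xi_{t+1}\in W']=\mathbb E\,\phi_{V_t,\omega}(U_{t+1})\le\mathbb E\,e_t+\sqrt p+2^{\mathsf B}p^{r/2}.$$

Taking the supremum over $W'$ gives (14). ∎

**Reduction from federated protocols.** Split the clients into two groups, each of size at least $m/3$. In the instances below, $f$ is a sum of $J$ convex *links*, and link $t$ depends on no map other than $U_t$. One group holds the odd links and the other holds the even links. Unless stated otherwise, every client holds the sum of its group's links, scaled so that the average over all clients is $f$.

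By averaging, it suffices to consider deterministic protocols on random instances. The server's messages and its output are then functions of the earlier uploads. A federated protocol with $J-1$ rounds is thus a two-party protocol with $\mathsf B=JmD\beta$.

The links depend on blocks $x_1,\dots,x_J\in\mathbb R^n$ of $w$. The other $D-nJ$ coordinates appear only in the regularizer $\frac12\|w\|^2$.

### C.2 Proof of Part (a)

*Proof.* Let $r=20\mathsf B$, $N=64J^2r$ and $\mathcal X=[N]$. Let the $U_t$ be uniformly random functions, and let each $\mathcal W_t$ consist of the sets of size at most $r$. The hypotheses of Lemma C.1 hold with $W_t(z_1,\dots,z_{i-1})=\{z_1,\dots,z_{i-1}\}$ and $p=r/N=(8J)^{-2}$. So a list of at most $r$ elements computed from the transcript contains $\xi_J$ with probability at most

$$J\Big(\frac1{8J}+\Big(\frac1{4J}\Big)^r\Big)\le\frac38 .$$

*The instance.* Let $\alpha=1/(100J)$ and $n=\lceil5\alpha^{-2}\log N\rceil$. Fix unit vectors $u_1,\dots,u_N\in\mathbb R^n$ whose pairwise inner products are at most $\alpha$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

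With $x_0=u_{\xi_0}$ and $\eta=\alpha/\log(N+1)$, define

$$f=4J\sum_{t=1}^J\psi_t,\qquad \psi_t=\eta\log\Big(1+\sum_{a=1}^N\exp\frac{\langle u_a,x_{t-1}\rangle-\langle u_{U_ta},x_t\rangle}\eta\Big).$$

Since $J\le D$, we have $\log N=O(\ell)$. The losses depend on $nJ=O(J^3\ell)$ coordinates, which is at most $d$ for large $C$. So (L) holds with $\rho=0$.

*Smoothness.* Fix a direction $h$, and put $h_0=0$. The second and third derivatives of $\psi_t$ along $h$ are $\eta^{-1}$ times the variance and $\eta^{-2}$ times the third central moment of a random variable bounded in absolute value by $\|h_{t-1}\|+\|h_t\|$. Also $\sum_t(\|h_{t-1}\|+\|h_t\|)^2\le4\|h\|^2$. Therefore

$$L=O(J/\eta)=O(J^2\ell),\qquad M=O(J/\eta^2)=O(J^3\ell^2).$$

With $R=\sqrt{2J}$, this gives $Q=O(J^{7/2}\ell^2)$.

*The minimizer reveals $\xi_J$.* At the point with blocks $x_t=u_{\xi_t}$, every numerator in $\psi_t$ is at most $2\alpha$, so $\psi_t\le3\alpha$. Hence $F(w^*)\le12J^2\alpha+J/2\le J$. As $f\ge0$, this gives $\|w^*\|\le R$.

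At any point, keep only the term $a=\xi_{t-1}$ in each $\psi_t$. The sum telescopes, and we get $f\ge4J(1-\langle u_{\xi_J},x_J\rangle)$. Thus $\langle u_{\xi_J},x_J^*\rangle\ge3/4$.

An output within $1/8$ of $w^*$ therefore has $\|\hat x_J\|\le2\sqrt J$ and $\langle u_{\xi_J},\hat x_J\rangle\ge1/2$. Suppose that $q$ indices $a$ satisfy $\langle u_a,\hat x_J\rangle\ge1/2$. Summing over them gives $q/2\le2\sqrt J\sqrt{q+\alpha q^2}$, so $q\le20J\le r$. An accurate output thus yields a list of at most $r$ indices containing $\xi_J$. This happens with probability at most $3/8$. ∎

### C.3 Proof of Parts (b) and (c)

*Proof.* Let $r=\lceil\sqrt{\mathsf B}\rceil$ and $n=20Jr$, so that $nJ\le40J^2\sqrt{JmD\beta}$. For $C\ge14400$, the hypothesis of (b) gives $nJ\le D$, and the hypothesis of (c) gives $nJ\le md/3\le D$. In both cases $D\ge20J$, so $r\ge6J$.

*The chain.* Let $\mathcal X$ be the unit sphere of $\mathbb R^n$, and let the $U_t$ be Haar-distributed orthogonal matrices. Put $c_t=(1-\frac1{2J})^{t/2}$, so that $c_J^2\ge\frac12$. Let $\mathcal W_t$ consist of the sets

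$$\{x\in\mathcal X:\operatorname{dist}(x,E)<c_t\},$$

where $E$ is a subspace of dimension at most $r$. These sets are open, so a countable dense family of subspaces suffices in Lemma C.1. For $W_t(z_1,\dots,z_{i-1})$, take $E=\operatorname{span}(z_1,\dots,z_{i-1})$.

We check hypothesis 2. Write $U=U_{t+1}$ and suppose $\operatorname{dist}(z,E)\ge c_t$. Given the restriction of $U$ to $E$, the component of $Uz$ orthogonal to $UE$ is $\operatorname{dist}(z,E)\,y$. Here $y$ is uniform on the unit sphere of $(UE)^\perp$, a space of dimension at least $19Jr$.

Let $E'$ have dimension at most $r$, and let $E''$ be its projection onto $(UE)^\perp$. Then

$$\operatorname{dist}(Uz,E')\ge c_t\operatorname{dist}(y,E'').$$

So $\operatorname{dist}(Uz,E')<c_{t+1}$ forces the projection of $y$ onto $E''$ to have squared norm above $1/(2J)$. By (F3) with parameter $9.5$, this has probability at most $p=e^{-3r}$. The same argument with $E=\{0\}$ and $c_0=1$ verifies hypothesis 1.

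The bound of Lemma C.1 is then at most $J(e^{-3r/2}+2^{r^2}e^{-3r^2/2})<1/2$.

*The instance.* With $x_0=\xi_0$, let

$$f=32J^2\sum_{t=1}^J\|x_t-U_tx_{t-1}\|^2 .$$

Then $M=0$ and $\|\nabla^2f\|\le256J^2$. Evaluating $F$ at $x_t=\xi_t$ gives $F(w^*)\le J/2$. Hence $\|w^*\|\le R$ and

$$\|x_J^*-\xi_J\|\le\sum_t\|x_t^*-U_tx_{t-1}^*\|\le\Big(J\cdot\frac{J/2}{32J^2}\Big)^{1/2}=\frac18 .$$

An output within $1/8$ of $w^*$ places $\xi_J$ within $1/4<c_J$ of $\operatorname{span}(\hat x_J)$. By Lemma C.1, this has probability below $1/2$.

*The two cases.* For (b), take $Z_j=0$, so that (L) holds with $\rho=256J^2$.

For (c), note that $f$ is a sum of $nJ\le md/3$ squares of affine functions, each determined by one $U_t$. Distribute these squares among the clients of the group that holds $U_t$, at most $d$ per client, and multiply each by $m$. Every local Hessian then has rank at most $d$, so (L) holds with $\rho=0$. ∎
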